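# Exact Length-Squared Sampling at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Length-squared sampling selects a column of a matrix with probability proportional to its squared $\ell_2$ norm. For an $n\times n$ positive semidefinite matrix $\mathbf A$, the best known exact sampler examines about $r^2$ indices, where $r=\operatorname{tr}(\mathbf A)/\|\mathbf A\|_F\le\sqrt n$. We give an exact sampler with the same asymptotic running time that reads only the diagonal and a principal submatrix of expected order $O(r)$. For kernel matrices we also reduce the time. Given $n$ points in $\mathbb R^d$ and a Gaussian, Laplacian or exponential kernel, or a scale mixture of one of these, we draw an exact sample in expected time $d\,r^{1+o(1)}\le d\,n^{1/2+o(1)}$, with no preprocessing. The previous bound was $O(dr^2)\le O(dn)$. A lower bound shows that the exponent of $r$ is optimal in both results.

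# Chapter 1. Introduction

A kernel matrix $\mathbf A_{ij}=k(x_i,x_j)$ has $n^2$ entries but is determined by $n$ data points. Many randomized algorithms for such matrices, beginning with [FKV04], need indices drawn from the *length-squared distribution*

$$p_i=\frac{\|\mathbf A_{*,i}\|_2^2}{\|\mathbf A\|_F^2}.$$

Tian [Tia26, Theorem 1] showed that rejection sampling produces such an index from any positive semidefinite (psd) matrix in $O(n)$ expected time. Bhattacharjee, Epperly, Musco and Tian [BEMT26] proved that $\Omega(n)$ entry queries per sample are necessary, even when the diagonal is all ones.

That lower bound counts entries. It does not limit how few data points a sampler can use, since $\sqrt n$ points already determine $n$ entries. Nor does it apply to a sampler that looks at the coordinates of the points. So we ask: *can an exact length-squared sample be drawn in much less time than it takes to read the data set?*

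## 1.1 Our Results

Throughout, $\mathbf A$ is nonzero and psd, and

$$r:=\frac{\operatorname{tr}(\mathbf A)}{\|\mathbf A\|_F}\in[1,\sqrt n],\qquad \beta:=r^{-2}.$$

The sampler of [Tia26, BEMT26] makes $r^2$ proposals in expectation, each with two fresh indices. When $\mathbf A$ is near the identity, it uses a constant fraction of the data set. We prove three results.

1. **All psd matrices (Theorem 2).** An exact sample can be drawn from the diagonal and a principal submatrix of expected order $O(r)\le O(\sqrt n)$. The expected time and entry count remain $O(n)$.
2. **Kernel matrices (Theorem 10).** For the kernels of Definition 1, an exact sample can be drawn in expected time $d\,r^{1+o(1)}$. We make no assumption on the dimension, the bandwidth or the points.
3. **Optimality (Theorem 11).** Drawing $s$ samples requires reading $\Omega(\min\{sr,n\})$ points in the worst case, even for the Gaussian kernel on the line.

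Neither algorithm is told $r$. Both return a pair $(i,j)$ with probability exactly $\mathbf A_{ij}^2/\|\mathbf A\|_F^2$, so that $i$ is a length-squared sample.

| Result | Indices in off-diagonal queries, any psd matrix | Time for a kernel matrix |
|---|---|---|
| [Tia26, BEMT26] | $O(r^2)\le O(n)$ | $O(dr^2)\le O(dn)$ |
| This work | $O(r)\le O(\sqrt n)$ | $d\,r^{1+o(1)}\le d\,n^{1/2+o(1)}$ |
| Lower bound | $\Omega(r)$ | $\Omega(r)$ |

Table 1.1: Expected cost of one exact length-squared sample.

## 1.2 Outline

Chapter 2 states the tools we use and reviews related work. Chapter 3 treats general psd matrices. Chapter 4 gives the kernel sampler and the lower bound. Chapter 5 discusses what remains open.

# Chapter 2. Background

## 2.1 Preliminaries

We write $\mathbf C\circ\mathbf C'$ for the entrywise product, $\mathbf C^{\circ t}$ for the entrywise power, and $\langle\mathbf C\rangle=n^{-2}\sum_{i,j}\mathbf C_{ij}$ for the average entry. Entrywise products of psd matrices are psd. For a random variable $U$, we write $\|U\|_{L^p}=(\mathbb E|U|^p)^{1/p}$.

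Real arithmetic, elementary functions and uniform random numbers have unit cost. Any data point can be read in $O(d)$ time.

### Kernels

**Definition 1.** Let $\psi(z)$ be one of $\|z\|_2^2$, $\|z\|_2$, $\|z\|_1$. Let $\sigma:(0,1)\to[0,\infty)$ be a nondecreasing function that can be evaluated at unit cost. The associated *mixture kernel* is

$$k(x,y)=\int_0^1 e^{-\sigma(q)\psi(x-y)}\,dq .$$

Constant $\sigma$ gives the Gaussian, exponential and Laplacian kernels. By Schoenberg's theorem [Sch38], every continuous kernel $\varphi(\|x-y\|_2)$ with $\varphi(0)=1$ that is psd in all dimensions is a scale mixture of Gaussians. All these kernels, including the Matérn and rational quadratic families, are therefore covered when the quantile function of the mixing measure is available.

### Inequalities and Coins

**Fact 1** (Boas–Bellman inequality [Bel44]). For unit vectors $\mathbf v,\mathbf v_1,\dots,\mathbf v_t$,

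$$\sum_c\langle\mathbf v,\mathbf v_c\rangle^2\le1+\Big(\sum_{c\ne c'}\langle\mathbf v_c,\mathbf v_{c'}\rangle^2\Big)^{1/2}.$$

Indeed, the left side is at most the top eigenvalue of the Gram matrix $\mathbf M$ of the $\mathbf v_c$, which is at most $1+\|\mathbf M-\mathbf I\|_F$.

**Fact 2** (Gaussian hypercontractivity [Nel73]). For a standard Gaussian vector $\mathbf g$, vectors $\mathbf a_i$, reals $f_i$ and $q\ge2$,

$$\Big\|\sum_i f_i\,e^{\langle\mathbf g,\mathbf a_i\rangle-\|\mathbf a_i\|_2^2/2}\Big\|_{L^q}^2\le\sum_{i,j}f_if_j\,e^{(q-1)\langle\mathbf a_i,\mathbf a_j\rangle}.$$

This is Nelson's $L^2\to L^q$ inequality, applied to the same sum with each $\mathbf a_i$ multiplied by $\sqrt{q-1}$.

**Fact 3.** Let $y\ge0$ satisfy $\mathbb Ey=1$ and $\mathbb Ey^{1+\eta}\le h$, where $\eta>0$. Put $\lambda=(2h)^{1/\eta}$. The average of $Q$ independent copies of $y$ is below $1/4$ with probability at most $e^{-Q/(16\lambda)}$.

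To see this, note that $\mathbb E[y\mathbf 1_{y>\lambda}]\le h/\lambda^\eta=1/2$. Hence $\min(y,\lambda)/\lambda\in[0,1]$ has mean at least $1/(2\lambda)$, and the Chernoff bound applies.

**Fact 4** (Linear Bernoulli factory [Hub16]). Let $C>1$ and $\epsilon\in(0,1)$ be known. Given a coin of unknown bias $x$ with $Cx\le1-\epsilon$, one can simulate a coin of bias exactly $Cx$ using $O(C/\epsilon)$ flips in expectation.

## 2.2 Sublinear Algorithms for Kernel Matrices

Apart from [Tia26, BEMT26], the closest work concerns the sum of the entries of a kernel matrix. Backurs, Indyk, Musco and Wagner [BIMW21] observed that a random principal submatrix of order $O(\sqrt n)$ determines this sum to constant accuracy, and that $\Omega(\sqrt n)$ points are needed. For the Gaussian kernel their running time is about $dn^{0.66}$. Shah, Silwal and Xu [SSX25] reduced it to about $dn^{0.587}$. These algorithms estimate one number, and may ignore entries that contribute little to it. An exact sampler must give every entry its correct probability.

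Bakshi et al. [BIK+23] sample rows of a kernel matrix approximately by squared norm, after $n$ kernel density queries.

## 2.3 Sampling Primitives

Chapter 4 builds on three established ideas.

**Hashing.** Charikar and Siminelakis [CS17] used hash collisions for importance sampling of kernel values. Our hash is a smoothed version of the Gaussian filters of near neighbor search [ALRW17]. As in [Chr17], we apply the filters to random Fourier features [RR07]. Hypercontractivity is used in [ALRW17] to prove lower bounds.

**Sequential importance sampling.** Growing an object in weighted steps goes back to [RR55], and guiding the steps with approximate counts goes back to [JVV86]. Rerunning the process with a prescribed outcome inserted is the device behind configurational-bias Monte Carlo [SF92] and conditional particle filters [ADH10].

**Bernoulli factories.** Eden, Narayanan and Tětek [ENT23] used a Bernoulli factory to remove the bias of a sublinear edge sampler. Our last step follows that idea, and uses the Bernoulli race of [DHKN17].

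# Chapter 3. Sampling from a Small Principal Submatrix

Let $\mathcal D(i)=\mathbf A_{ii}/\operatorname{tr}(\mathbf A)$. The sampler of [Tia26] draws $i,j\sim\mathcal D$ and accepts with probability $\mathbf A_{ij}^2/(\mathbf A_{ii}\mathbf A_{jj})$. We draw $m$ indices and consider all their pairs at once.

Choosing among these pairs in proportion to their weights would introduce bias, because the total weight depends on the pair chosen. We instead normalize each pair by the weight of the pairs *disjoint* from it.

**Algorithm 1: Leave-Two-Out Sampling**

Input: nonzero psd matrix $\mathbf A$.

For $m=2,4,8,\dots$, run four independent rounds of the following.

1. Draw $I_1,\dots,I_m$ independently from $\mathcal D$.
2. For positions $a\neq b$, set $w_{ab}=\mathbf A_{I_aI_b}^2/(\mathbf A_{I_aI_a}\mathbf A_{I_bI_b})$.
3. Let $W_{ab}$ be the sum of $w_{cc'}$ over ordered pairs of distinct positions outside $\{a,b\}$.
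4. Select at most one ordered pair, choosing $(a,b)$ with probability $w_{ab}/(10+2W_{ab})$. If a pair is selected, return $(I_a,I_b)$ and stop.

The psd assumption is what makes Step 4 possible.

**Lemma 1.** *The probabilities in Step 4 sum to at most $1$.*

*Proof.* Since $\mathbf A$ is psd, there are unit vectors with $w_{ab}=\langle\mathbf v_a,\mathbf v_b\rangle^2$. Let $W=\sum_{a\ne b}w_{ab}$. By Fact 1, for every $a\ne b$,

$$W=W_{ab}+2w_{ab}+2\sum_{c\notin\{a,b\}}(w_{ac}+w_{bc})\le W_{ab}+6+4\sqrt{W_{ab}}\le10+2W_{ab}.$$

So every denominator in Step 4 is at least the sum of the numerators. □

**Theorem 2.** *Algorithm 1 returns $(i,j)$ with probability $\mathbf A_{ij}^2/\|\mathbf A\|_F^2$. The total number $J$ of indices drawn satisfies $\mathbb EJ^2=O(r^2)$. In particular, all off-diagonal queries lie in a principal submatrix of expected order $O(r)$. The expected time is $O(r^2)$ after $O(n)$ preprocessing of the diagonal, and no preprocessing is needed if the diagonal is known to be constant.*

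*Proof.* The variable $W_{ab}$ is independent of $(I_a,I_b)$. A round of size $m$ therefore returns $(i,j)$ with probability

$$m(m-1)\,\frac{\mathbf A_{ij}^2}{\operatorname{tr}(\mathbf A)^2}\;\mathbb E\Big[\frac1{10+2W_{12}}\Big].$$

This is proportional to $\mathbf A_{ij}^2$, so the output has the claimed law whichever round produces it.

Put $x=m(m-1)\beta$. Since $\mathbb Ew_{ab}=\beta$, we have $\mathbb EW_{12}\le x$. By Jensen's inequality, the round succeeds with probability at least $x/(10+2x)$. If $m\ge5r$, then $x\ge10$ and this is at least $1/3$.

Let $m_0$ be the least power of two with $m_0\ge5r$. The algorithm reaches size $2^tm_0$ with probability at most $(2/3)^{4t}$. If it stops at size $m$, then $J\le8m$. Hence

$$\mathbb EJ^2\le64m_0^2\sum_{t\ge0}4^t(2/3)^{4t}=O(r^2).$$

An alias table built in $O(n)$ time gives draws from $\mathcal D$ in constant time [Vos91]. Each $W_{ab}$ can be computed in constant time from $W$ and the row sums of $w$. So a round costs $O(m^2)$, and the total cost is $O(J^2)$. □

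# Chapter 4. Square-Root Time for Kernel Matrices

Algorithm 1 reads few points but compares all pairs of them. For a kernel matrix, we can hash the points and look only at pairs that collide.

The obstacle is that a uniformly chosen colliding pair is biased. To correct the bias, the hash function must be drawn with probability proportional to its collision rate, and a hash function with a very high rate may almost never appear at random. We therefore build the hash in short steps and steer each step toward collisions.

Section 4.1 defines the hash, and Section 4.2 shows how to evaluate a partly built one. Section 4.3 turns this into an importance sampler whose weight is controlled for every entry separately. Section 4.4 removes the weights.

Fix a scale $m\ge2$, which serves as a guess for $r$. All the lemmas below hold whether or not the guess is correct. Set

$$\delta=m^{-2},\qquad L=\ln(1/\delta),\qquad \tau=\max\{14,L^{3/7}\},\qquad T=\lceil L^{5/7}\rceil,\qquad \eta=L^{-1/7},$$

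$$\nu=\frac4{T\tau},\qquad D=\lceil\nu^{-2}\rceil,\qquad N=\lceil e^{\tau^2/2}\rceil,\qquad R=\lceil11\tau^2e^{\tau/2}\rceil .$$

Note that $L>1$, so $\eta<1$. Call a quantity *modest* if it is at most $\exp(O(L^{6/7}\ln 2L))=m^{o(1)}$, with an absolute implied constant. The parameters $T,D,N,R$ are modest.

Until Lemma 8, we work with a single matrix $\mathbf K_{ij}=e^{-\sigma_0\psi(x_i-x_j)}$, where $\sigma_0\ge0$.

## 4.1 The Hash Family

### Embedding

Draw independent vectors $\xi_1,\dots,\xi_D$ with $\mathbb E\cos\langle\xi_s,z\rangle=e^{-\nu\sigma_0\psi(z)}$. Each takes $O(d)$ time to generate. With $\mathbf g$ and $g_0$ independent standard Gaussians, we use:

- $\sqrt{2\nu\sigma_0}\,\mathbf g$ when $\psi=\|\cdot\|_2^2$;
- $\nu\sigma_0\,\mathbf g/|g_0|$ when $\psi=\|\cdot\|_2$;
- $\nu\sigma_0$ times a vector of independent standard Cauchy variables when $\psi=\|\cdot\|_1$.

Define unit vectors, computed only when needed, by

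$$\mathbf v_i=\Big(\sqrt{1-1/\tau},\ (\tau D)^{-1/2}\big(\cos\langle\xi_s,x_i\rangle,\ \sin\langle\xi_s,x_i\rangle\big)_{s\le D}\Big).$$

Let $z_{ij}=D^{-1}\sum_s\cos\langle\xi_s,x_i-x_j\rangle$, which has mean $\mathbf K_{ij}^\nu$. Then

$$\Delta_{ij}:=\|\mathbf v_i-\mathbf v_j\|_2^2=2(1-z_{ij})/\tau\le4/\tau.$$

Put $\mathbf G_{ij}=e^{-\tau^2\Delta_{ij}/8}$. Every positive entrywise power of $\mathbf G$ is a Gaussian kernel matrix, and so is psd. Also,

$$e^{-\tau/2}\le\mathbf G_{ij}\le1,\qquad (\mathbf G_{ij})^T=e^{(z_{ij}-1)/\nu}.\tag{4.1}$$

Lemmas 3–6 hold for every fixed embedding.

### Tables and Labels

For $\mathbf g\in\mathbb R^{2D+1}$, define the filter

$$b_{\mathbf g}(i)=\exp\big(-\tfrac{\tau^2}2(\langle\mathbf g,\mathbf v_i\rangle-\tau)^2\big)\in(0,1].$$

Completing the square gives

$$b_{\mathbf g}(i)\le\sqrt e\;e^{\alpha(\langle\mathbf g,\mathbf v_i\rangle-\tau)}\qquad\text{for }0\le\alpha\le\tau.\tag{4.2}$$

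A *table* $\theta=(\mathbf g_1,\dots,\mathbf g_N)$ consists of independent standard Gaussian vectors. To *label* index $i$, flip coins of biases $b_{\mathbf g_1}(i),\dots,b_{\mathbf g_N}(i)$. The label is the position of the first head, or $\bot$ if there is none. Each labeling uses fresh coins, even when an index is repeated.

Two labels *collide* if they are equal and are not $\bot$. Let $\pi_l(i)$ be the probability that $i$ gets label $l$, given $\theta$. Define

$$(\mathbf C_\theta)_{ij}=\sum_{l=1}^N\pi_l(i)\pi_l(j),\qquad \mathbf P=\mathbb E_\theta\mathbf C_\theta .$$

The matrix $\mathbf C_\theta$ of collision probabilities is psd, with entries in $[0,1]$.

**Lemma 3.** *For all $i,j$, we have $\mathbf G_{ij}/(11\tau^2)\le\mathbf P_{ij}\le6\mathbf G_{ij}$. In particular, $\mathbf P_{ij}\ge1/R$. Given $\Delta_{ij}$, the entry $\mathbf P_{ij}$ can be computed exactly in $O(N)$ time.*

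*Proof.* Let $\bar b=\mathbb Eb_{\mathbf g}(i)$, $\bar b_{ij}=\mathbb E[b_{\mathbf g}(i)b_{\mathbf g}(j)]$ and $c=1-\Delta_{ij}/2$. Gaussian integration gives

$$\bar b=\frac{\exp\big(-\frac{\tau^2}{2(1+\tau^{-2})}\big)}{\sqrt{1+\tau^2}},\qquad \bar b_{ij}=\frac{\exp\big(-\frac{\tau^2}{1+c+\tau^{-2}}\big)}{\sqrt{(1+\tau^2)^2-\tau^4c^2}}.$$

By independence of the filters,

$$\mathbf P_{ij}=\bar b_{ij}\sum_{l=0}^{N-1}(1-2\bar b+\bar b_{ij})^l,$$

which proves the last claim. Since $N\bar b\le2\sqrt e/\tau\le1/4$, each term of the sum lies in $[1/2,1]$. Thus $N\bar b_{ij}/2\le\mathbf P_{ij}\le N\bar b_{ij}$.

For the upper bound, apply (4.2) with $\alpha=\tau/2$ and use $\|\mathbf v_i+\mathbf v_j\|_2^2=4-\Delta_{ij}$:

$$N\bar b_{ij}\le Ne\cdot e^{-\tau^2+\tau^2(4-\Delta_{ij})/8}\le2e\,\mathbf G_{ij}.\tag{4.3}$$

For the lower bound, use $1/(1-x)\le1+x+2x^2$ with $x=\Delta_{ij}/4\le1/\tau$. This gives

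$$\frac{\tau^2}{1+c}\le\frac{\tau^2}2+\frac{\tau^2\Delta_{ij}}8+1.$$

The denominator of $\bar b_{ij}$ is at most $2\tau^2$. Hence $N\bar b_{ij}/2\ge\mathbf G_{ij}/(4e\tau^2)$. □

For a list $\Theta$ of tables, let $\mathbf C_\Theta$ be the entrywise product of their matrices $\mathbf C_\theta$. The empty list gives the all-ones matrix. The next lemma limits how much of the expected collision rate can come from rare lists.

**Lemma 4.** *Let $p=1+\eta$ and $\gamma=(2p-1)/p^2$, so that $1-\eta^2\le\gamma\le1$. Let $\mathbf C$ be psd with nonnegative entries, and let $\Theta$ be a list of $u$ independent tables. Then*

$$\big\|\langle\mathbf C\circ\mathbf C_\Theta\rangle\big\|_{L^p}\le11^u\,\langle\mathbf C\circ\mathbf G^{\circ\gamma u}\rangle .$$

*Proof.* First let $u=1$, and put $\Gamma=\langle\mathbf C\circ\mathbf G^{\circ\gamma}\rangle$. Since $\pi_l(i)\le b_{\mathbf g_l}(i)$,

$$\langle\mathbf C\circ\mathbf C_\theta\rangle\le\sum_{l=1}^NU_l,\qquad U_l:=n^{-2}\sum_{i,j}\mathbf C_{ij}\,b_{\mathbf g_l}(i)\,b_{\mathbf g_l}(j).$$

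The $U_l$ are independent and identically distributed. By (4.3), $N\,\mathbb EU_1\le2e\Gamma$.

Write $n^{-2}\mathbf C=\sum_s\mathbf f_s\mathbf f_s^\top$ and set $\alpha=\tau/(2p)$. Apply (4.2), the triangle inequality in $L^p$, and Fact 2 with $q=2p$:

$$\begin{aligned}\|U_1\|_{L^p}&\le e\sum_s\Big\|\sum_i\mathbf f_s(i)\,e^{\alpha(\langle\mathbf g,\mathbf v_i\rangle-\tau)}\Big\|_{L^{2p}}^2\\&\le e\cdot e^{\alpha^2-2\alpha\tau}\,n^{-2}\sum_{i,j}\mathbf C_{ij}\,e^{(2p-1)\alpha^2(1-\Delta_{ij}/2)}\\&=e\cdot e^{-\tau^2/(2p)}\,\Gamma .\end{aligned}$$

Hence $N\,\mathbb EU_1^p\le(2e\Gamma)^p$. The function $x^\eta$ is subadditive and concave, so

$$\mathbb E\Big(\sum_lU_l\Big)^p\le\sum_l\mathbb E\Big[U_l\Big(U_l^\eta+\big(\textstyle\sum_{l'\ne l}U_{l'}\big)^\eta\Big)\Big]\le N\,\mathbb EU_1^p+(N\,\mathbb EU_1)^p\le2(2e\Gamma)^p.$$

Since $4e<11$, the case $u=1$ follows.

For $u>1$, condition on the list $\Theta'$ of the first $u-1$ tables. Applying the case $u=1$ to $\mathbf C\circ\mathbf C_{\Theta'}$ gives

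$$\|\langle\mathbf C\circ\mathbf C_\Theta\rangle\|_{L^p}\le11\,\|\langle\mathbf C\circ\mathbf G^{\circ\gamma}\circ\mathbf C_{\Theta'}\rangle\|_{L^p}.$$

Now apply the induction hypothesis to the nonnegative psd matrix $\mathbf C\circ\mathbf G^{\circ\gamma}$. □

## 4.2 Scoring a Partial Hash

A complete hash is a list of $T$ tables. Define the *value* of a list $\Theta$ of $t\le T$ tables by

$$V(\Theta)=\delta+\langle\mathbf C_\Theta\circ\mathbf P^{\circ(T-t)}\rangle\in[\delta,2].$$

This is $\delta$ plus the expected collision rate of a random completion of $\Theta$. For $t<T$, write $\Theta\theta$ for the list with $\theta$ appended. Since $\mathbb E\mathbf C_\theta=\mathbf P$ and $\mathbf P_{ij}\ge1/R$,

$$\mathbb E_\theta V(\Theta\theta)=V(\Theta),\qquad V(\Theta\theta)\le R\,V(\Theta)\ \text{ for every }\theta.\tag{4.4}$$

The *collision experiment* for a complete list $\Theta$ fills $m+1$ positions with independent uniform indices, and labels each position with every table. Two positions collide if their labels collide in all $T$ tables. Let $X$ be the number of colliding ordered pairs of distinct positions, out of $M=m(m+1)\ge1/\delta$.

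By sorting the label sequences, we can compute $X$ and choose a uniform colliding pair. The experiment takes time $dm$ times a modest factor.

**Lemma 5.** *Fix a complete list $\Theta$. If positions $1$ and $2$ are assigned any common label sequence without $\bot$, and the other positions are generated as usual, then $\mathbb EX\le4MV(\Theta)$. In the unmodified experiment, $\delta+X/M$ has mean $V(\Theta)$ and $L^2$ norm at most $3V(\Theta)$.*

*Proof.* For each sequence $\ell$ without $\bot$, let $y_\ell$ be the probability that a uniform index receives $\ell$. Then $Y:=\langle\mathbf C_\Theta\rangle=\sum_\ell y_\ell^2$ and $V(\Theta)=\delta+Y$. If the common sequence is $\ell$, then

$$\mathbb EX=2+4(m-1)y_\ell+(m-1)(m-2)Y\le2+4\sqrt{MY}+MY\le4+3MY\le4MV(\Theta).$$

In the unmodified experiment, $\mathbb EX=MY$. By the first claim,

$$\mathbb EX^2=MY\cdot\mathbb E[X\mid\text{positions 1 and 2 collide}]\le4M^2V(\Theta)^2 .$$

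So $\|\delta+X/M\|_{L^2}\le\delta+2V(\Theta)\le3V(\Theta)$. □

Set

$$H=6(121\tau^2)^Te^{\eta^2L},\qquad Q=\lceil16L(2H^2)^{1/\eta}\rceil .$$

Then $\ln Q=O(\eta^{-1}T\ln\tau+\eta L)$, so $Q$ is modest.

For a list $\Theta$ of at most $T$ tables, let $\mathrm{Score}(\Theta)$ be the average of $Q$ independent trials. A trial completes $\Theta$ with fresh tables, runs the collision experiment, and reports $\widehat V=\delta+X/M$.

**Lemma 6.** *For every such list $\Theta$,*

$$\mathbb E\,\mathrm{Score}(\Theta)=V(\Theta),\qquad \mathbb E\big[1/\mathrm{Score}(\Theta)\big]\le6/V(\Theta).$$

*Proof.* The first claim follows from Lemma 5 and (4.4). For the second, write $V=V(\Theta)$ and let $u$ be the number of fresh tables in a trial. Then

$$\begin{aligned}\|\widehat V\|_{L^p}&\le3\delta+3\cdot11^u\langle\mathbf C_\Theta\circ\mathbf G^{\circ\gamma u}\rangle&&\text{by Lemmas 5 and 4}\\&\le3\delta+3(121\tau^2)^T\big\langle(\mathbf C_\Theta\circ\mathbf P^{\circ u})^{\circ\gamma}\big\rangle&&\text{by Lemma 3 and }x\le x^\gamma\text{ on }[0,1]\\&\le3\delta+3(121\tau^2)^TV^\gamma&&\text{by Jensen's inequality}\\&\le HV&&\text{since }V\ge\delta\text{ and }1-\gamma\le\eta^2.\end{aligned}$$

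Apply Fact 3 to $\widehat V/V$ with $h=H^2$. The score is below $V/4$ with probability at most $e^{-L}=\delta$. It is always at least $\delta$, so its reciprocal has mean at most $4/V+1\le6/V$. □

## 4.3 A Weighted Sampler

To remove importance weights later, we need to simulate the weight that accompanies a given output.

**Definition 2.** A *weighted sampler* for a finite measure $\mu$ is a pair of randomized procedures. Draw returns an element $\zeta$ and a weight $\omega\ge0$, and $\mathrm{Plant}(\zeta)$ returns a positive number. We require that, for every measurable $f\ge0$,

$$\mathbb E[\omega\,f(\zeta,\omega)]=\int\mathbb E\,f(\zeta,\mathrm{Plant}(\zeta))\;\mu(d\zeta).\tag{4.5}$$

**Algorithm 2: Draw**

1. Draw a fresh embedding. Let $\Theta$ be the empty list and let $F=1$.
2. Repeat $T$ times:
   - Draw independent tables $\theta^1,\dots,\theta^R$ and independently compute $s_c=\mathrm{Score}(\Theta\theta^c)$ for each $c$.
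   - Choose $c$ with probability $s_c/(s_1+\dots+s_R)$.
   - Append $\theta^c$ to $\Theta$ and multiply $F$ by $(s_1+\dots+s_R)/(Rs_c)$.
3. Run the collision experiment for $\Theta$. If $X=0$, return an arbitrary pair with weight $0$.
4. Choose a uniform colliding ordered pair of positions. Return its indices $(i,j)$ with weight

$$\omega=F\cdot\frac XM\cdot\frac{\mathbf K_{ij}}{(\mathbf P_{ij})^T}.$$

**Algorithm 3: Plant$(i,j)$**

Run Algorithm 2 with the following changes, and return the weight.

1. In each iteration of Step 2, generate $\theta^1$ together with a label for $i$ and a label for $j$. Redraw all three until the labels collide. Always choose $c=1$.
2. In Steps 3 and 4, put $i$ and $j$ in positions $1$ and $2$ with the labels just generated, and choose this pair.

The bound in the next lemma holds for every pair, however small $\mathbf K_{ij}$ is. This uniformity is what will make exact sampling possible.

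**Lemma 7.** *Algorithms 2 and 3 form a weighted sampler for $\mu(i,j)=\mathbf K_{ij}/n^2$. Each has expected running time $dm$ times a modest factor. For every $i,j$,*

$$\mathbb E\,\mathrm{Plant}(i,j)\le S_0\,(\langle\mathbf K\rangle+\delta),\qquad S_0:=8e^2(462\tau^2)^Te^{\nu L^2/2},$$

*and $S_0$ is modest.*

*Proof.* Each procedure runs $TRQ+1$ collision experiments. Each redrawing loop in Plant takes $1/\mathbf P_{ij}\le R$ attempts in expectation. This gives the time bound. Also $\nu L^2\le4L^{6/7}$, so $S_0$ is modest.

*The identity (4.5).* Fix the embedding. Consider a variant of Draw in which every $c$ is uniform in $[R]$, and the final pair of positions is uniform among all $M$ pairs. Write $\mathbb E'$ for expectation under this variant.

On runs whose final pair collides, the likelihood ratio of Draw to the variant is $M/(FX)$. This cancels the first two factors of $\omega$. So the contribution of output $(i,j)$ to the left side of (4.5) is

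$$\frac{\mathbf K_{ij}}{(\mathbf P_{ij})^T}\;\mathbb E'\big[f((i,j),\omega)\,\mathbf 1_{\mathcal E}\big],$$

where $\mathcal E$ is the event that the chosen positions hold $(i,j)$ and collide.

By symmetry, we may assume that the variant always chooses $c=1$ and positions $(1,2)$. Its chosen tables are then independent, so $\mathcal E$ has probability $n^{-2}(\mathbf P_{ij})^T$. Conditioning on $\mathcal E$ conditions each chosen table and its two labels on a collision, independently across tables. Given these, the law of all other randomness is unchanged. This is exactly the experiment run by Plant.

The contribution therefore equals $n^{-2}\mathbf K_{ij}\,\mathbb Ef((i,j),\mathrm{Plant}(i,j))$. Averaging over the embedding and summing over $(i,j)$ proves (4.5).

*The weight for a fixed embedding.* In Plant, condition on the embedding and on the $T$ planted tables and their labels. Let $V_t$ be the value of the first $t$ planted tables. The $T$ factors of $F$ and the count $X$ use disjoint randomness, so they are conditionally independent.

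In iteration $t$, the scores $s_2,\dots,s_R$ are independent of $s_1$. They have mean $V_{t-1}$ by Lemma 6 and (4.4). The same two results show that the $t$-th factor has mean

$$\frac1R+\frac{R-1}R\,V_{t-1}\,\mathbb E\Big[\frac1{s_1}\Big]\le\frac{V_{t-1}}{V_t}+\frac{6V_{t-1}}{V_t}=\frac{7V_{t-1}}{V_t}.$$

By Lemma 5, $\mathbb E[X/M]\le4V_T$. The product telescopes, so the conditional mean of the weight is at most

$$4\cdot7^T\,V_0\,\frac{\mathbf K_{ij}}{(\mathbf P_{ij})^T}\le4(462\tau^2)^T\,\mathbf K_{ij}\,\frac{\delta+\langle\mathbf G^{\circ T}\rangle}{(\mathbf G_{ij})^T},\tag{4.6}$$

where the inequality uses both bounds of Lemma 3.

*Averaging over the embedding.* Put $\widetilde{\mathbf K}_{ab}=\exp((\mathbf K_{ab}^\nu-1)/\nu)$. The difference $z_{ab}-z_{ij}$ is an average of $D\ge\nu^{-2}$ independent variables in $[-2,2]$. By (4.1) and Hoeffding's lemma,

$$\mathbb E\,\frac{(\mathbf G_{ab})^T}{(\mathbf G_{ij})^T}=\mathbb E\,e^{(z_{ab}-z_{ij})/\nu}\le e^2\,\frac{\widetilde{\mathbf K}_{ab}}{\widetilde{\mathbf K}_{ij}}.$$

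Taking $a=b$ gives $\mathbb E(\mathbf G_{ij})^{-T}\le e^2/\widetilde{\mathbf K}_{ij}$.

For $y\ge0$ we have $-y\le(e^{-\nu y}-1)/\nu\le-y+\nu y^2/2$. Since $\widetilde{\mathbf K}_{ab}$ is increasing in $\mathbf K_{ab}$, it follows that

$$\mathbf K_{ab}\le\widetilde{\mathbf K}_{ab}\le e^{\nu L^2/2}\max\{\mathbf K_{ab},\delta\}.$$

So the mean of the right side of (4.6) is at most $4e^2(462\tau^2)^T(\delta+\langle\widetilde{\mathbf K}\rangle)\le S_0(\langle\mathbf K\rangle+\delta)$. □

Now let $\mathbf A$ be the matrix of a mixture kernel. Its diagonal is all ones, so $\beta=\langle\mathbf A\circ\mathbf A\rangle$. Let $\mathbf K^{q,q'}$ denote the matrix $\mathbf K$ with $\sigma_0=\sigma(q)+\sigma(q')$. On $(0,1)^2\times[n]^2$, define

$$\mu_{\mathbf A}(dq,dq',i,j)=n^{-2}\,\mathbf K^{q,q'}_{ij}\,dq\,dq'.$$

This measure gives mass $\mathbf A_{ij}^2/n^2$ to the pair $(i,j)$, and its total mass is $\beta$.

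**Lemma 8.** *There is a weighted sampler for $\mu_{\mathbf A}$, with the running time of Lemma 7, such that*

$$\mathbb E\,\mathrm{Plant}(\zeta)\le S(\beta+\delta)\quad\text{for every }\zeta,\qquad S:=2(1+L)^2S_0.$$

*Proof.* Let $w(q)=(1+L)\max\{q,\delta\}$. Then $1/w$ is a probability density on $(0,1)$, which can be sampled in constant time by inversion.

To Draw, take $q,q'$ independently from this density and run Algorithm 2 on $\mathbf K^{q,q'}$. To Plant $(q,q',i,j)$, run Algorithm 3 on $\mathbf K^{q,q'}$. In both cases, multiply the weight by $w(q)w(q')$. Integrating the identity of Lemma 7 over $q,q'$ gives (4.5).

Let $\kappa=\langle\mathbf K^{q,q'}\rangle\le1$. Since $\sigma$ is nondecreasing, integrating over $(0,q)\times(0,q')$ shows that $qq'\kappa\le\beta$. Thus $\max\{q,\delta\}\max\{q',\delta\}\,\kappa$ is at most $\beta$ when $q,q'\ge\delta$, and at most $\delta$ otherwise. By Lemma 7, the planted weight has mean at most

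$$w(q)w(q')S_0(\kappa+\delta)\le(1+L)^2S_0(\beta+2\delta)\le S(\beta+\delta).\qquad\square$$

## 4.4 Exact Sampling

Ordinary rejection sampling would accept a draw with probability $\omega/B$ for some cap $B$. Our weights can exceed any useful cap, and truncating them introduces bias. Plant lets us flip a coin whose probability of heads is exactly the fraction of an element's mass that survives truncation. The next lemma lets us divide by that fraction.

**Lemma 9.** *Suppose we have coins of unknown biases $a$ and $\rho>0$, with $a\le2\rho$. Then we can simulate a coin of bias $a^2/(3\rho)$ using $O(1)$ flips in expectation.*

*Proof.* A *race* repeatedly flips one of the two coins, chosen uniformly, until a head appears. The $a$-coin wins with probability $x=a/(a+\rho)\le2/3$, and the race takes $2/(a+\rho)$ flips in expectation. By Fact 4, $O(1)$ races in expectation simulate a coin of bias $4x/3\le8/9$.

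First flip the $a$-coin, and report tails if it shows tails. Otherwise draw $t\ge1$ with probability $\frac13(3/4)^t$, and report heads if $t$ flips of the $(4x/3)$-coin all show heads. The probability of reporting heads is

$$\frac a3\sum_{t\ge1}x^t=\frac{a^2}{3\rho}.$$

The expected number of flips is $1+a\cdot O(1/(a+\rho))=O(1)$. □

From now on, Draw and Plant refer to Lemma 8. A *cap* is a random number

$$B=8S(\delta+\bar\omega),$$

where $\bar\omega$ is the average weight from $\lceil64SL\rceil$ independent calls to Draw. Let $B'$ be an independent cap. For fixed $B$ and $\zeta$, define

$$a(B)=\Pr[B'\le B],\qquad \rho(\zeta,B)=\mathbb E\min\{1,\ B/\mathrm{Plant}(\zeta)\}.$$

We flip an $a(B)$-coin by generating a new cap, and a $\rho(\zeta,B)$-coin by calling Plant once. The factor $a(B)$ keeps the correction valid even when the cap happens to be too small.

**Algorithm 4: Length-Squared Sampling for Kernel Matrices**

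Input: points $x_1,\dots,x_n$ and a mixture kernel.

For $m=2,4,8,\dots$, run $\lceil400S\rceil$ independent rounds of the following, using the parameters of scale $m$.

1. Generate a cap $B$.
2. Call Draw to obtain $\zeta=(q,q',i,j)$ and $\omega$. Continue with probability $\min\{1,\omega/B\}$, and otherwise end the round.
3. Use Lemma 9 to flip a coin of bias $a(B)^2/(3\rho(\zeta,B))$. On heads, return $(i,j)$ and stop.

**Theorem 10.** *Let $\mathbf A$ be the matrix of a mixture kernel on any $n$ points in $\mathbb R^d$, and let $r=n/\|\mathbf A\|_F$. Algorithm 4 returns $(i,j)$ with probability exactly $\mathbf A_{ij}^2/\|\mathbf A\|_F^2$. Its expected running time is at most*

$$d\,r\,\exp\!\big(O\big((\ln 8r)^{6/7}\ln\ln 8r\big)\big),$$

*with an absolute implied constant. In particular, it is at most $d\,n^{1/2+o(1)}$.*

*Proof.* Fix a scale and put $B_*=2S(\beta+\delta)$.

*Caps are rarely small.* We claim that $\Pr[B<B_*]\le\delta$. If $\beta\le\delta$, then $B\ge8S\delta\ge B_*$ always. Otherwise, (4.5) and Lemma 8 give

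$$\mathbb E\omega=\beta,\qquad \mathbb E\omega^2=\int\mathbb E\,\mathrm{Plant}(\zeta)\,\mu_{\mathbf A}(d\zeta)\le2S\beta^2.$$

By Fact 3 with exponent $2$ and $h=2S$, we have $\bar\omega\ge\beta/4$ except with probability at most $e^{-L}=\delta$. On that event $B\ge B_*$.

*Step 3 is always valid.* By Lemma 8 and Markov's inequality, $\mathrm{Plant}(\zeta)\le B_*$ with probability at least $1/2$. So for every $\zeta$,

$$2\rho(\zeta,B)\ge\min\{1,B/B_*\}.$$

If $B\ge B_*$, the right side is $1\ge a(B)$. If $B<B_*$, then $a(B)\le\delta$ by the claim, while $B/B_*\ge8S\delta/(4S)\ge\delta$. In both cases $a(B)\le2\rho(\zeta,B)$, as Lemma 9 requires.

*The output is exact.* Condition on $B$. Apply (4.5) with $f$ equal to $\min\{1/\omega,1/B\}$ times an arbitrary nonnegative function of $\zeta$. This shows that the element reaching Step 3 has the subprobability law $B^{-1}\rho(\zeta,B)\,\mu_{\mathbf A}(d\zeta)$. Step 3 cancels the factor $\rho(\zeta,B)$. So a round returns $(i,j)$ with probability

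$$\mathbb E\Big[\frac{a(B)^2}{3B}\Big]\cdot\frac{\mathbf A_{ij}^2}{n^2}.\tag{4.7}$$

At every scale, this is proportional to $\mathbf A_{ij}^2$.

*Running time.* By symmetry, $\mathbb Ea(B)\ge1/2$. Also $\mathbb EB=8S(\beta+\delta)$. Sum (4.7) over all pairs and apply Cauchy–Schwarz. A round succeeds with probability at least

$$\frac{\beta\,(\mathbb Ea(B))^2}{3\,\mathbb EB}\ge\frac{\beta}{96S(\beta+\delta)}.$$

When $m\ge r$ we have $\delta\le\beta$, so this is at least $1/(192S)$. All rounds at such a scale then fail with probability at most $e^{-2}$. In particular, the algorithm stops almost surely.

By Lemma 9, a round makes $O(SL)$ calls to Draw and Plant in expectation. The time bound of Lemma 8 holds for each call, whatever its input and history. So the expected cost of scale $m$, given that it is reached, is at most

$$\operatorname{cost}(m)=dm\exp(CL^{6/7}\ln2L),\qquad L=2\ln m,$$

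for an absolute constant $C$.

Let $m_0\le2r$ be the first scale with $m_0\ge r$. The earlier scales cost $O(\operatorname{cost}(m_0))$ in total. The derivative of $CL^{6/7}\ln2L$ tends to zero as $L$ grows, so $\operatorname{cost}(2^tm_0)\le O(4^t)\operatorname{cost}(m_0)$. Scale $2^tm_0$ is reached with probability at most $e^{-2t}$. Since $4<e^2$, the total expected cost is $O(\operatorname{cost}(m_0))$. □

## 4.5 Lower Bound

We now show that the dependence on $r$ cannot be improved, even by allowing approximation or by drawing many samples together. The instance is a hidden cluster, as in the lower bounds of [BIMW21, BEMT26].

**Theorem 11.** *Let $128\le r_0\le\sqrt n$ and $s\ge1$. There is a family of Gaussian kernel matrices on $n$ points of $\mathbb R$, all with $r_0/4\le r\le r_0$, with the following property. Suppose that on every member, an algorithm's output is within total variation distance $1/8$ of $s$ independent length-squared samples. Then on some member it reads at least $\min\{sr_0,n\}/128$ points in expectation.*

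*Proof.* Let $h=\lceil n/r_0\rceil$, so that $\sqrt n\le h\le2n/r_0$. Choose a uniformly random set $\mathcal H\subset[n]$ of size $h$. Put $x_i=0$ for $i\in\mathcal H$ and $x_i=i\cdot n$ otherwise, and use the kernel $e^{-(x-y)^2}$. Then

$$h^2\le\|\mathbf A\|_F^2\le h^2+n+1\le3h^2.$$

This gives the stated range for $r$. It also shows that each index in $\mathcal H$ has length-squared probability at least $1/(3h)$.

By keeping only the first $h$ outputs, we may assume $s\le h$. The expected number of distinct elements of $\mathcal H$ among $s$ exact samples is at least $h(1-e^{-s/(3h)})\ge s/4$. For the algorithm's output, it is therefore at least $s/8$.

Make the algorithm read the points it outputs, which adds at most $s$ reads. Let $J$ be the number of distinct points it then reads. Each of the first $\lfloor n/2\rfloor$ distinct reads hits $\mathcal H$ with conditional probability at most $2h/n$. Later reads occur only if $J\ge n/2$, and in that case they hit $\mathcal H$ at most $h\le2hJ/n$ times. Hence

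$$\frac s8\le\frac{4h}{n}\,\mathbb EJ,$$

so $\mathbb EJ\ge sr_0/64$. Subtracting the at most $s\le sr_0/128$ added reads proves the theorem. □

An off-diagonal entry query can be answered by reading two points. So the theorem also bounds the number of indices that an entry-query algorithm must involve, and the $O(r)$ bound of Theorem 2 is optimal up to a constant.

# Chapter 5. Discussion

The entry-query cost of exact length-squared sampling was settled in [Tia26, BEMT26]. We have shown that the cost in data points is quadratically smaller: $\Theta(r)$ in place of $r^2$. For the standard kernels, the running time has the same exponent in every dimension. In the worst case, this lowers the time for an exact sample from $O(dn)$ to $d\,n^{1/2+o(1)}$.

The two algorithms serve different purposes. Algorithm 1 is short and has small constants, but it must still read a diagonal that is not known in advance. Algorithm 4 attains the optimal exponent for time, but its $r^{o(1)}$ factor is too large for practical use. Applications that go on to read an entire sampled column must still pay for that column.

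## 5.1 Open Questions

The first question is whether the overhead in Theorem 10 can be made polylogarithmic in $r$.

The second concerns large batches. By Theorem 11, repeating Algorithm 4 is essentially optimal until the whole data set has been read. We do not know whether $d\,n^{1+o(1)}$ preprocessing can reduce the time for each further exact column sample to $d\,n^{o(1)}$.

Finally, Theorem 2 holds for every psd kernel, whereas Theorem 10 uses Fourier features for fractional powers of the mixture components. It would be interesting to characterize the kernels that admit exact sampling in square-root time.
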